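# Exponential mixing of discretely observed nonlinear functional autoregressive models with log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear functional autoregressive (NFAR) model is known to be exponentially $\beta$-mixing when its noise is Gaussian and its operator maps into the range of the noise covariance, subject to a growth bound. We remove both Gaussianity and the range condition for curves observed through finitely many linear measurements. The noise may have any nondegenerate log-concave law, even one that is singular to all its nonzero translates. We assume that the operator is Lipschitz with compact increments and obeys a growth bound, and we impose an irreducibility condition, for which full support of the noise suffices. Every finite dimensional observation is then exponentially $\beta$-mixing, at a rate that does not depend on the observation. Under polynomial smoothness conditions, observing at resolution $\kappa$ delays mixing by only $O(\log\log\kappa)$ steps, and this order is optimal in the worst case. The complete curves, in contrast, can fail to be mixing even under the range condition. The main tool is an approximate Cameron–Martin theorem for log-concave measures with universal constants.

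## 1. Introduction

A functional time series is a sequence of dependent random curves or surfaces (Bosq, 2000). Its basic nonlinear model is the NFAR model
$$
X_{t+1}=\Psi_0(X_t)+\xi_t, \tag{1.1}
$$
where $\Psi_0$ is an operator on a function space and the $\xi_t$ are i.i.d. Learning the evolution of a spatial field from one trajectory amounts to estimating $\Psi_0$. The theory of kernel estimators (Zhu and Politis, 2017) and of deep neural networks (Kurisu, Fukami and Koike, 2025) for autoregressions assumes that the data are mixing. Mixing is preserved by every measurable transformation, unlike the $L^p$-$m$ approximability of Hörmann and Kokoszka (2010). The latter is also based on driving two trajectories with the same noise, which need not bring them together in an ergodic nonlinear model (Doukhan and Truquet, 2026).

Suzuki and Terada (2026) proved that (1.1) is exponentially $\beta$-mixing under a growth bound and two structural conditions. The noise must be Gaussian with injective covariance operator $Q$, and the operator must factor as $\Psi_0=Q\circ m_0$. The Cameron–Martin theorem then makes all transition laws equivalent. They identify Gaussianity as a limitation and expect that even sub-Gaussian noise can be handled only in special cases. They also ask what happens when the curves are seen on a grid, as they are in practice.

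The obstacle they describe is real. There are log-concave measures on Hilbert space that are singular to all their nonzero translates (arXiv:2612.16454), and we show below that the mixing theorem of Suzuki and Terada is false for some bounded log-concave noise. However, the two questions have a common answer. Once mixing is formulated for the observed data, it holds for every nondegenerate log-concave noise and a large class of operators, and the mesh has almost no effect on it.

Convergence of finite dimensional projections in total variation was called local mixing by Föllmer (1979). Tong and van Handel (2014) gave a qualitative zero–two law for it, with applications to equations with Gaussian forcing. Exponential convergence in weak metrics is obtained by asymptotic coupling (Mattingly, 2002; Hairer, 2002; Hairer, Mattingly and Scheutzow, 2011). For non-Gaussian noise, the couplings of Kuksin and Shirikyan (2012) and Kuksin, Nersesyan and Shirikyan (2020) move finitely many independent coordinates of the noise and leave the others fixed. Kuksin and Shirikyan (2025) and Gao and Kuksin (2026) extend this approach to noise that is dependent in time. For a general log-concave law, each coordinate may be a function of the others, so such a move is unavailable. We replace it by a coupling that moves all coordinates at once.

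Our contributions are the following.

- We prove that a nondegenerate log-concave element can be coupled with its translate by a small Cameron–Martin vector $h$, exactly in any prescribed finite set of coordinates and approximately in the rest. Both the error and the failure probability are proportional to the size of $h$ (Theorem 3.1).
- For such noise, and under growth, Lipschitz compactness and irreducibility conditions, we prove that every finite dimensional observation of (1.1) is exponentially $\beta$-mixing (Theorem 3.2). No relation between $\Psi_0$ and $Q$ is required.
- Under polynomial smoothness conditions, we show that resolution $\kappa$ costs a delay of $O(\log\log\kappa)$ steps (Theorem 3.3). This order is attained. For Gaussian noise and $\Psi_0=Q^\gamma\circ m_0$ with $m_0$ Lipschitz and $\gamma<1/2$, we find the sharp worst-case constant (Theorem 3.4).
- We apply these results to Urysohn operators observed on a grid. For bounded operators and noise with exponential tails, we derive an oracle inequality for discretely observed data (Section 4).

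Section 2 describes the setting, Section 3 states the main results, and Section 4 gives the applications. Section 5 discusses limitations. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

Let $(\mathbb B,\|\cdot\|)$ be a real Banach space with a Schauder basis, and let $\mathbb U$ be its closed unit ball. The main examples are $L^2(D)$ and $C(D)$, where $D=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and $\|\mu-\mu'\|_{\mathrm{TV}}=\sup_A|\mu(A)-\mu'(A)|$. Constants $C$ may change from line to line.

A random element $\eta$ of $\mathbb B$ is *log-concave* if
$$
\mathbb P(\eta\in(1-s)A+sB)\ge \mathbb P(\eta\in A)^{1-s}\,\mathbb P(\eta\in B)^s
$$
for all compact $A,B$ and $s\in(0,1)$. This property is preserved by linear maps, independent products and weak limits, and it implies $\mathbb E\|\eta\|^2<\infty$ (Borell, 1974). Examples include Gaussian fields, Gaussian fields conditioned on convex events, and series with independent uniform, Laplace or logistic coefficients. We call a centered $\eta$ *nondegenerate* if $\mathbb E\,\ell(\eta)^2>0$ for every nonzero $\ell\in\mathbb B^*$.

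For a centered, nondegenerate, log-concave $\eta$, define
$$
|h|_\eta:=\sup\{\ell(h):\ell\in\mathbb B^*,\ \mathbb E\,\ell(\eta)^2\le1\},\qquad H:=\{h\in\mathbb B:|h|_\eta<\infty\}.
$$
The space $H$ is the reproducing kernel Hilbert space of the covariance. If $\mathbb B$ is a Hilbert space and $Q$ is the covariance operator of $\eta$, then $|h|_\eta=\|Q^{-1/2}h\|$. The space $H$ is dense in $\mathbb B$, because any $\ell\ne0$ is positive at $\mathbb E[\ell(\eta)\eta]\in H$. We also set
$$
a_N:=\inf\{\mathbb E\|\eta-\Pi\eta\|:\ \Pi \text{ a bounded linear operator on } \mathbb B \text{ of rank at most } N\}.
$$
The basis projections and dominated convergence give $a_N\to0$.

An *observation* is a bounded linear map $O:\mathbb B\to\mathbb R^m$ with $m\ge1$. It may record grid values in $C(D)$, or local averages or basis coefficients in $L^2(D)$. Its *resolution* is
$$
\kappa(O):=m+3+\sup_{x\in\mathbb U}\ \inf\{|g|_\eta: g\in H,\ Og=Ox\}.
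$$
This is finite, since the density of $H$ gives $O(H)=O(\mathbb B)$. In our examples, $\kappa(O)$ is polynomial in the number of coefficients or in the inverse mesh size.

### 2.2. Nonlinear functional autoregressive model

We consider (1.1) with i.i.d. copies $\xi_t$ of a random element $\xi$ of $\mathbb B$. The state space is a nonempty closed set $\mathcal X\subset\mathbb B$, and $\Psi_0:\mathcal X\to\mathbb B$ satisfies $\Psi_0(\mathcal X)+\operatorname{supp}\xi\subset\mathcal X$. Usually $\mathcal X=\mathbb B$.

**Assumption 1.** We have $\xi=R\eta+\zeta$, where $\eta$ is centered, nondegenerate and log-concave, and $(R,\zeta)\in(0,\infty)\times\mathbb B$ is independent of $\eta$. Moreover, $\mathbb E[1/R]<\infty$ and $\mathbb E\|\xi\|<\infty$.

**Remark.** The principal case is $\xi=\eta$. The pair $(R,\zeta)$ allows heavy tails, skewness and jumps. For instance, nondegenerate Student $t$ processes with a finite mean are covered.

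Fix an observation $O$ and put $Y_t:=OX_t$. In general, $(Y_t)$ is not a Markov chain. Let $\mathcal L_x^n$ be the law of the whole sequence $(Y_t)_{t\ge n}$ when $X_0=x$. Given an invariant distribution $\pi$, let $\mathcal L^n_\pi:=\int\mathcal L^n_x\,\pi(dx)$ and
$$
\beta_O(n):=\int\|\mathcal L_x^n-\mathcal L_\pi^n\|_{\mathrm{TV}}\,\pi(dx).
$$
For the stationary solution, this is the $\beta$-mixing coefficient between $\sigma(X_t:t\le0)$ and $\sigma(Y_t:t\ge n)$. It dominates the usual $\beta$-mixing coefficient of $(Y_t)$. It also dominates the strong mixing coefficient
$$
\alpha_O(n):=\sup\{|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|: A\in\sigma(Y_t:t\le0),\ A'\in\sigma(Y_t:t\ge n)\}.
$$

## 3. Main results

### 3.1. A substitute for the Cameron–Martin theorem

If $\eta$ is Gaussian and $h\in H$, two copies of $\eta$ can be made to differ by exactly $h$ with probability at least $1-|h|_\eta$. For log-concave $\eta$, this probability may be zero for every $h\neq0$. An approximate version nevertheless always holds.

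**Theorem 3.1 (Approximate Cameron–Martin theorem).** *Let $\eta$ be centered, nondegenerate and log-concave. Let $O:\mathbb B\to\mathbb R^m$ be an observation, and let $\Pi$ be a bounded linear operator on $\mathbb B$ of rank at most $N$. For every $h\in H$ there are $\eta_1,\eta_2$, each distributed as $\eta$, such that*
$$
O(\eta_2-\eta_1-h)=0\qquad\text{and}\qquad\|\eta_2-\eta_1-h\|\le164\,|h|_\eta\,\mathbb E\|\eta-\Pi\eta\|
$$
*with probability at least $1-140(N+m)|h|_\eta$.*

The factor $|h|_\eta$ in the error bound is essential. Coupling only the first $N$ coordinates leaves an error of order $a_N$, however small $h$ is. Here the *relative* error is of order $a_N$, so the coupling can be iterated as two trajectories approach each other. The proof shrinks one copy of $\eta$ slightly towards each of two different centers. By log-concavity, each operation can be arranged to almost preserve the law, and the two results differ by almost a translation.

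**Remark.** A qualitative relative of Theorem 3.1 is the closability of the gradient for log-concave measures. It was proved for Hilbert spaces by Ambrosio, Savaré and Zambotti (2009), and Banach spaces are treated in arXiv:2612.16454. We do not use these results. Our application needs the explicit bounds and the exact identity $O(\eta_2-\eta_1-h)=0$.

### 3.2. Exponential $\beta$-mixing

**Assumption 2.** There are $c_1\in[0,1)$, $c_2\ge0$ and a compact set $\mathcal K\subset\mathbb B$ such that, for all $x,y\in\mathcal X$,
$$
\|\Psi_0(x)\|\le c_1\|x\|+c_2,\qquad \Psi_0(x)-\Psi_0(y)\in\|x-y\|\,(\mathcal K+\vartheta\,\mathbb U).
$$
Here $\vartheta=0$ in general. If $\mathbb B$ is a Hilbert space, any $\vartheta\in[0,1)$ is allowed.

**Assumption 3.** One of the following holds.

- (a) $\operatorname{supp}\xi=\mathbb B$.
- (b) $0\in\operatorname{supp}\xi$, and the iterates $\Psi_0^n(x)$ converge to a point $x_*$ uniformly on bounded subsets of $\mathcal X$.

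The increment condition in Assumption 2 holds if $\Psi_0$ is Lipschitz from $\mathbb B$ into a compactly embedded space, with any Lipschitz constant. In a Hilbert space one may add a strict contraction. Some condition like Assumption 3 is needed even in one dimension, since a bistable map with small bounded noise has two invariant distributions.

**Theorem 3.2 (Exponential $\beta$-mixing).** *Under Assumptions 1–3, the model (1.1) has a unique invariant distribution $\pi$. There is $\rho\in(0,1)$ with the following property. For every observation $O$ there is $C_O<\infty$ such that, for all $x\in\mathcal X$ and $n\ge1$,*
$$
\|\mathcal L^n_x-\mathcal L^n_\pi\|_{\mathrm{TV}}\le C_O\,\rho^n(1+\|x\|)\qquad\text{and}\qquad\beta_O(n)\le C_O\,\rho^n .
$$

In asymptotic theory the grid is refined as the sample grows, so we must also control $C_O$. For $\theta\in(0,1)$, put
$$
\Gamma(\theta):=\sup_{z\in\mathcal K}\ \inf\{|g|_\eta: g\in H,\ \|z-g\|\le\theta\}.
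$$
This is finite because $\mathcal K$ is compact and $H$ is dense.

**Assumption 4.** We have $\vartheta=0$. For some $a,b,C>0$, we have $a_N\le CN^{-a}$ for all $N\ge1$ and $\Gamma(\theta)\le C\theta^{-b}$ for all $\theta\in(0,1)$.

**Theorem 3.3 (Dependence on the resolution).** *Under Assumptions 1–4, there are constants $C,c_*<\infty$ and $\rho\in(0,1)$ such that, for every observation $O$ and every $n\ge1$,*
$$
\beta_O(n)\le C\rho^{\,n-c_*\log\log\kappa(O)} .
$$
*If $\eta$ is Gaussian, one can take $c_*=1/\log(1+1/b)$.*

**Example 1.** Let $\mathbb B$ be a Hilbert space and $\Psi_0=Q^\gamma\circ m_0$, where $\gamma>0$ and $m_0$ is $L$-Lipschitz. The range condition of Suzuki and Terada is $\gamma=1$. The increment condition holds with $\mathcal K=LQ^\gamma\mathbb U$ and $\vartheta=0$. If the eigenvalues of $Q$ satisfy $\lambda_j\le Cj^{-1-2a}$, then $a_N\le CN^{-a}$.

Suppose that $\gamma<1/2$. Projecting $z\in\mathcal K$ on the eigenvectors with $\lambda_j\ge\tau$ gives an element $g$ with $\|z-g\|\le L\tau^\gamma$ and $|g|_\eta\le L\tau^{\gamma-1/2}$. Assumption 4 therefore holds with $b=(1-2\gamma)/(2\gamma)$. For Gaussian noise this gives
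$$
c_*=\frac1{\log\{1/(1-2\gamma)\}}. \tag{3.1}
$$
If $\gamma\ge1/2$, then $\Gamma$ is bounded and any $b>0$ works.

**Example 2.** Let $\xi=\eta$. Its support is convex and contains its mean $0$. Hence Theorem 3.2 applies to every strict contraction of a Hilbert space, with $\mathcal K=\{0\}$.

If $\eta$ is also bounded, the theorem applies to the time-one map of the unforced two-dimensional Navier–Stokes equation on the torus, acting on mean-zero divergence-free fields. That map decreases the $L^2$ norm by a fixed factor and is Lipschitz from $L^2$ to $H^1$ on bounded sets (Kuksin and Shirikyan, 2012, Chapter 2). One takes $\mathcal X$ to be a large ball. The Fourier coefficients of the noise need not be independent.

### 3.3. Optimality

Let $\mathbb B=L^2[0,1]$ with an orthonormal basis $(e_j)_{j\ge1}$, and let $O_m$ record the first $m$ coefficients.

**Theorem 3.4 (Lower bounds).** *In each of the following cases there is a model satisfying Assumptions 1–4 in which $\xi=\eta$, $Qe_j=\lambda_je_j$ with $\lambda_j\asymp j^{-2}$ and $\lambda_j\le1$, and $\Psi_0=Q^\gamma\circ m_0$ with $m_0$ linear of norm $1/2$. In particular, $\kappa(O_m)\asymp m$.*

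1. *Let $\gamma\in(0,1/2)$. The noise is Gaussian, and $\alpha_{O_m}(n)\ge1/6$ for $1\le n\le c_*\log\log m-C$, with $c_*$ as in (3.1).*
2. *Let $\gamma>0$ be arbitrary. The noise is bounded, and $\alpha_{O_m}(n)\ge1/6$ for $1\le n\le c\log\log m-C$, where $c>0$. Moreover, $X_t$ is almost surely a measurable function of $X_{t+1}$, so $(X_t)$ is not strongly mixing.*

Part 1 shows that the constant (3.1) is sharp. Part 2 with $\gamma=1$ satisfies every hypothesis of the mixing theorem of Suzuki and Terada except Gaussianity. That theorem therefore does not extend to sub-Gaussian noise, and finite dimensional observations cannot be replaced by complete curves in Theorem 3.2. As in the classical example of Andrews (1984), the present determines the past. Here, however, every finite set of noise coefficients has a log-concave density.

## 4. Applications of exponential mixing

### 4.1. Urysohn operators observed on a grid

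Let $\mathcal X=\mathbb B=C(D)$ and
$$
\Psi_0(x)(u)=\int_D\psi_0(u,v,x(v))\,dv,
$$
where $\psi_0$ is continuous. Write $\|\cdot\|_{C^\chi}$ for the Hölder norm, including the supremum norm.

**Corollary 4.1.** *Suppose that, for some $\chi\in(0,1]$, $c_1\in[0,1)$ and $c_2,L<\infty$,*
$$
|\psi_0(u,v,z)|\le c_1|z|+c_2,\qquad\|\psi_0(\cdot,v,z)-\psi_0(\cdot,v,z')\|_{C^\chi}\le L|z-z'| .
$$
*Let $\xi=\eta$ be centered and log-concave with full support in $C(D)$. Assume that $\mathbb E\|\eta\|_{C^\chi}<\infty$, and that $|g|_\eta\le C\|g\|_{C^r}$ on $C^r(D)$ for some integer $r\ge1$. Then there are $C,c_*<\infty$ and $\rho<1$ such that*
$$
\beta_O(n)\le C\rho^{\,n-c_*\log\log(1/\Delta)}
$$
*whenever $0<\Delta\le1/3$ and $O$ records the values at points with mutual distances at least $\Delta$.*

The last two conditions on $\eta$ hold, with $\chi$ small enough, for every log-concave field with a Matérn covariance. In that case $H$ is a Sobolev space, and Kolmogorov's criterion applies because all moments of a log-concave variable are comparable. The kernel $\psi_0$ may be much rougher than the noise.

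### 4.2. An oracle inequality

Suppose that $Y_1,\dots,Y_{T+1}$ are observed from the stationary solution, with $T\ge2$. Normalize $O$ so that $|Ox|\le\|x\|$. For grid values this means dividing by $\sqrt m$, which does not change $\kappa(O)$. Define
$$
f_*(y):=\mathbb E[Y_1\mid Y_0=y],\qquad \mathcal R(f):=\mathbb E|f(Y_0)-f_*(Y_0)|^2,\qquad \widehat L_T(f):=\frac1T\sum_{t=1}^T|Y_{t+1}-f(Y_t)|^2 .
$$

**Theorem 4.2 (Oracle inequality).** *Suppose that Assumptions 1–4 hold, that $\sup_x\|\Psi_0(x)\|\le F$, and that $\mathbb E\exp(\|\xi\|/K)\le2$. Let $\mathcal F$ be a class of Borel maps $\mathbb R^m\to\mathbb R^m$ bounded by $F$. Assume that $\mathcal F$ contains a $\delta$-net for the supremum norm with at most $\mathcal N$ elements, where $\mathcal N\ge2$. If an estimator $\hat f$ with values in $\mathcal F$ satisfies $\widehat L_T(\hat f)\le\inf_{\mathcal F}\widehat L_T+\varepsilon$, then*
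$$
\mathbb E\,\mathcal R(\hat f)\le2\inf_{f\in\mathcal F}\mathcal R(f)+2\varepsilon+C\left\{\delta+\frac{(\log T+\log\log\kappa(O))\log\mathcal N}{T}\right\},
$$
*where $C$ depends only on the model, $F$ and $K$.*

If $\kappa(O)\le\exp(T^p)$ for a fixed $p$, the last term is of order $(\log T)(\log\mathcal N)/T$. This is the order obtained by Suzuki and Terada for complete curves that are assumed to be exponentially $\beta$-mixing. The members of $\mathcal F$ need not be continuous, so truncated neural networks are allowed.

## 5. Conclusion

Under Assumptions 1–3, every finite dimensional observation of an NFAR model is exponentially $\beta$-mixing, although the complete curves may determine their whole past. Under Assumption 4, the delay caused by the resolution is at most doubly logarithmic, and this order is sharp in the worst case.

Our results do not contain the theorem of Suzuki and Terada, which concerns complete curves and needs no continuity of $m_0$. Theorem 4.2 concerns the best predictor based on the current observation, and it does not give a minimax rate for recovering $\Psi_0$ itself. We have not determined the best constant $c_*$ for non-Gaussian noise, or the best dependence on $N+m$ in Theorem 3.1.

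## Appendix A. Proof of Theorem 3.1

We use the following standard results.

- A log-concave vector with nonsingular covariance has a log-concave density (Borell, 1974). Such densities are bounded.
- If nonnegative functions satisfy $f_s((1-s)z_0+sz_1)\ge f_0(z_0)^{1-s}f_1(z_1)^s$ for all $z_0,z_1$, then $\int f_s\ge(\int f_0)^{1-s}(\int f_1)^s$. This is the Prékopa–Leindler inequality. It implies that marginals of log-concave functions are log-concave (Prékopa, 1973).
- A log-concave real variable $Z$ with mean zero and variance one has density at most $1$, and $\mathbb P(Z\ge0)\ge1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).
- Let $\mu$ be a probability measure on $\mathbb R^n$ and let $\mathcal G\subset\mathbb R^n\times\mathbb R^n$ be closed. Suppose that $\mu\{w:(v,w)\in\mathcal G\text{ for some }v\in A\}\ge\mu(A)-\epsilon$ for every compact $A$. Then some coupling of $\mu$ with itself gives $\mathcal G$ mass at least $1-\epsilon$ (Strassen, 1965, Theorem 11).

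The third result gives $\mathbb P(Z\le1/10)\le1-1/e+1/10<3/4$ and $\mathbb E|Z|\ge1/4$. The latter bound yields $\ell(h)\le4|h|_\eta\mathbb E|\ell(\eta)|$ for all $\ell\in\mathbb B^*$. Hence, for every bounded linear operator $M$ on $\mathbb B$,
$$
\|Mh\|\le4|h|_\eta\,\mathbb E\|M\eta\|. \tag{A.1}
$$

The key estimate is an inequality of Brunn–Minkowski type in which one of the two sets has measure zero.

**Lemma A.1.** *Let $\mu$ have a log-concave density $f$ on $\mathbb R^k\times\mathbb R^l$, where $k\ge1$ and $l\ge0$. Suppose that its marginal on $\mathbb R^k$ has mean zero and identity covariance. Let $S$ be closed and convex with $\mu(S)\ge7/8$, and write $S_p:=S\cap(\{p\}\times\mathbb R^l)$. If $|p_1|\le1/10$ and $s\in(0,1)$, then for every compact $A$,*
$$
\mu\big((1-s)A+sS_{p_1}\big)\ge\mu(A)-7ks .
$$

*Proof.* For a Borel set $E$, put $q_E(p):=\int\mathbf 1_E(p,z)f(p,z)\,dz$. Let $q$ be the marginal density on $\mathbb R^k$, and let $\bar q:=\sup q$. Both $q$ and $q_S$ are log-concave.

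We first show that
$$
q_S(p_1)\ge e^{-6k}\bar q. \tag{A.2}
$$
For every $p'$,
$$
\int\sqrt{q(p)q(p')}\,dp\le\int q\Big(\frac{p+p'}2\Big)dp=2^k,
$$
so $\int\sqrt{q\bar q}\le2^k$. The set $G:=\{q_S\ge e^{-6k}\bar q\}$ is convex, and
$$
\int_{G^c}q_S\le e^{-3k}\int\sqrt{q\bar q}\le(2e^{-3})^k<\frac1{10}.
$$
Thus $\int_Gq\ge7/8-1/10>3/4$. If $p_1\notin G$, there is a unit vector $u$ such that $\langle u,p\rangle\le\langle u,p_1\rangle\le1/10$ on $G$. The half-space $\{\langle u,p\rangle\le1/10\}$ has $q$-mass less than $3/4$, a contradiction. This proves (A.2).

Now let $E:=(1-s)A+sS_{p_1}$, which is closed. Apply the Prékopa–Leindler inequality in $z$, and then use (A.2) and $q_A\le\bar q$. For every $p$, this gives
$$
q_E\big((1-s)p+sp_1\big)\ge q_A(p)^{1-s}q_S(p_1)^s\ge e^{-6ks}q_A(p).
$$
Integrating over $p$, we obtain $\mu(E)\ge(1-s)^ke^{-6ks}\mu(A)\ge\mu(A)-7ks$. ∎

*Proof of Theorem 3.1.* We may assume that $0<|h|_\eta<1/10$, since otherwise there is nothing to prove. Put
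$$
s:=10|h|_\eta,\qquad M:=I-\Pi,\qquad r:=8\,\mathbb E\|M\eta\|.
$$
Choose a subspace $\mathcal E\subset\mathbb B^*$ of dimension $k$, with $1\le k\le N+m$, that contains the coordinates of $O$ and all functionals $\ell\circ\Pi$. Let $\Phi:\mathbb B\to\mathbb R^k$ list a basis of $\mathcal E$ that is orthonormal for the inner product $\mathbb E[\ell(\eta)\ell'(\eta)]$. Then $|\Phi h|\le|h|_\eta$, so $p_1:=\Phi h/s$ satisfies $|p_1|\le1/10$. By separability, there are $\ell_1,\ell_2,\ldots\in\mathbb B^*$ with $\|Mx\|=\sup_i|\ell_i(x)|$ for all $x$.

**Step 1 (Finite dimensional couplings).** Fix $j$. Extend the coordinates of $\Phi$ to a basis of $\mathcal E+\operatorname{span}(\ell_1,\dots,\ell_j)$. This gives a map $\Phi_j:\mathbb B\to\mathbb R^k\times\mathbb R^l$. By nondegeneracy, the law $\mu$ of $\Phi_j\eta$ has a log-concave density. Regard $\ell_1,\dots,\ell_j$ as linear functions on $\mathbb R^k\times\mathbb R^l$, and set $S:=\{\max_{i\le j}|\ell_i|\le r\}$. Markov's inequality gives $\mu(S)\ge7/8$.

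Apply Lemma A.1 and Strassen's theorem once at $0$ and once at $p_1$. We obtain pairs $(V,W_0)$ and $(V,W_1)$, with all marginals equal to $\mu$, such that each of the events
$$
W_0\in(1-s)V+sS_0,\qquad W_1\in(1-s)V+sS_{p_1}
$$
has probability at least $1-7ks$. Realize both pairs with the same $V$, taking $W_0$ and $W_1$ conditionally independent given $V$. With probability at least $1-14ks$, we then have $W_1-W_0\in s(S_{p_1}-S_0)$.

Lift $W_0$ and $W_1$ to $\mathbb B$ using the conditional law of $\eta$ given $\Phi_j\eta$. This produces a coupling $\nu_j$ of two copies of $\eta$ with $\nu_j(\mathcal G_j)\ge1-14ks$, where
$$
\mathcal G_j:=\Big\{(x,x'):\ \Phi(x'-x)=\Phi h,\ \ \max_{i\le j}|\ell_i(x'-x)|\le2sr\Big\}.
$$

**Step 2 (Passage to the limit).** The $\nu_j$ have fixed marginals, so a subsequence converges weakly to a coupling $\nu$. The sets $\mathcal G_j$ are closed and decreasing. By the portmanteau theorem,
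$$
\nu\Big(\bigcap_j\mathcal G_j\Big)\ge1-14ks\ge1-140(N+m)|h|_\eta .
$$
Let $(\eta_1,\eta_2)$ have law $\nu$. On $\bigcap_j\mathcal G_j$, the vector $\eta_2-\eta_1-h$ is annihilated by $\Phi$, and hence by $O$ and $\Pi$. By (A.1),
$$
\|\eta_2-\eta_1-h\|=\|M(\eta_2-\eta_1)-Mh\|\le2sr+4|h|_\eta\mathbb E\|M\eta\|=164|h|_\eta\mathbb E\|M\eta\|.\qquad∎
$$

## Appendix B. Proofs of the results in Section 3.2

Assumptions 1–3 are in force. We write $(X_t,X_t')$ for two copies of the chain started at $x$ and $y$.

The noise couplings below depend on a parameter, either $R$ or $(x,y)$, and they can be chosen measurably in it. In each case we require that a coupling with fixed marginals give at least a prescribed mass to the section of a closed set, the mass being continuous in the parameter. The admissible pairs of a parameter and a coupling thus form a closed set with nonempty compact sections. Such a set has a Borel selection (Kechris, 1995, Theorem 18.18).

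**Lemma B.1.** *For each observation $O$ and each $\theta\in(\vartheta,1)$, there are $\Lambda(O,\theta)<\infty$ and a Markov coupling such that, for all $x,y\in\mathcal X$,*
$$
\mathbb P\big(OX_1=OX_1',\ \|X_1-X_1'\|\le\theta\|x-y\|\big)\ge1-\Lambda(O,\theta)\|x-y\| .
$$
*Under Assumption 4, $\Lambda(O,\theta)\le C(\kappa(O)/\theta)^B$ for constants $B,C>0$ that do not depend on $O$ or $\theta$. If in addition $\eta$ is Gaussian, then $\Lambda(0,\theta)\le C\theta^{-b}$ for the zero observation.*

*Proof.* Let $\epsilon:=\|x-y\|$ and $\kappa:=\kappa(O)$. Write $\Psi_0(x)-\Psi_0(y)=\epsilon(z+w)$ with $z\in\mathcal K$ and $\|w\|\le\vartheta$. We may assume that $Ow=0$. Indeed, if $\vartheta>0$, move the orthogonal projection of $w$ on $(\ker O)^\perp$ into $z$. This only replaces $\mathcal K$ by a larger compact set depending on $O$.

Let $\sigma:=4\mathbb E\|\eta\|$, so that $\|g\|\le\sigma|g|_\eta$ by (A.1). Put $\tau:=(\theta-\vartheta)/(2+2\sigma\kappa)$. Choose $g_1\in H$ with $\|z-g_1\|\le\tau$ and $|g_1|_\eta\le\Gamma(\tau)+1$. Then choose $g_2\in H$ with $Og_2=O(z-g_1)$ and $|g_2|_\eta\le\kappa\tau$. The sum $g:=g_1+g_2$ satisfies
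$$
Og=Oz,\qquad\|z-g\|\le\frac{\theta-\vartheta}2,\qquad|g|_\eta\le G:=\Gamma(\tau)+1+\frac1\sigma .
$$
Let $N\ge1$ be the least integer with $a_N<(\theta-\vartheta)/(328G)$. Choose $\Pi$ of rank at most $N$ with $\mathbb E\|\eta-\Pi\eta\|$ below the same bound.

Use the same $(R,\zeta)$ for both chains. Given $(R,\zeta)$, draw $(\eta_1,\eta_2)$ from Theorem 3.1 with $h=\epsilon g/R$. Set $X_1=\Psi_0(x)+R\eta_1+\zeta$ and $X_1'=\Psi_0(y)+R\eta_2+\zeta$. Then
$$
X_1-X_1'=\epsilon(z-g+w)-R(\eta_2-\eta_1-h).
$$
On the event in Theorem 3.1, this vector lies in $\ker O$ and has norm at most
$$
\epsilon\Big(\frac{\theta-\vartheta}2+\vartheta\Big)+164\,\epsilon G\,\frac{\theta-\vartheta}{328G}=\theta\epsilon .
$$
The first claim therefore holds with $\Lambda(O,\theta)=140(N+m)\,G\,\mathbb E[1/R]$.

Under Assumption 4, we have $G\le C(\kappa/\theta)^b$, $N\le C(G/\theta)^{1/a}$ and $m\le\kappa$. This gives the second claim.

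Finally, let $\eta$ be Gaussian and $O=0$. Choose $g$ with $\|z-g\|\le\theta$ and $|g|_\eta\le\Gamma(\theta)+1$. By the Cameron–Martin theorem, the laws of $\eta$ and $\eta+h$ are within $|h|_\eta$ in total variation. A maximal coupling gives $\Lambda(0,\theta)=(\Gamma(\theta)+1)\mathbb E[1/R]$. ∎

**Lemma B.2.** *For all $r,\epsilon>0$, there are $n_0\ge1$ and $p_0>0$ such that independent copies started at $x,y\in\mathcal X\cap r\mathbb U$ satisfy $\mathbb P(\|X_{n_0}-X'_{n_0}\|\le\epsilon)\ge p_0$.*

*Proof.* Suppose that Assumption 3(a) holds. If $\|x\|\le r+\epsilon$, then $\Psi_0(x)=v+w$, where $\|w\|\le\vartheta\|x\|$ and $v$ lies in the compact set $\Psi_0(0)+[0,r+\epsilon]\mathcal K$. The function $v\mapsto\mathbb P(\|v+\xi\|<(1-\vartheta)\epsilon/4)$ is positive and lower semicontinuous, so it is at least some $p>0$ on that set. By induction, a chain started in $r\mathbb U$ satisfies $\|X_n\|\le\vartheta^nr+\epsilon/4$ with probability at least $p^n$. Choose $n_0$ with $\vartheta^{n_0}r\le\epsilon/4$.

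Under Assumption 3(b), $\Psi_0$ maps $\mathcal X$ into itself. Choose $n_0$ with $\|\Psi_0^{n_0}(x)-x_*\|\le\epsilon/4$ on $\mathcal X\cap r\mathbb U$. Since $\Psi_0$ is Lipschitz, $\|X_{n_0}-x_*\|\le\epsilon/2$ whenever the first $n_0$ noise terms are small enough. This event has a positive probability that does not depend on $x$. ∎

The next lemma follows the proof of the weak Harris theorem of Hairer, Mattingly and Scheutzow (2011).

**Lemma B.3.** *There are $C<\infty$ and $\rho\in(0,1)$ such that, for all $x,y$ and $n\ge0$, some coupling satisfies*
$$
\mathbb E\big[1\wedge\|X_n-X_n'\|\big]\le C\rho^n(1+\|x\|+\|y\|). \tag{B.1}
$$
*The chain has a unique invariant distribution $\pi$, and $\int\|x\|\,\pi(dx)<\infty$.*

*Proof.* Fix $\vartheta<\theta<\theta_1<1$, and choose $\epsilon_0\in(0,1]$ with $\theta+\Lambda(0,\theta)\epsilon_0\le\theta_1$. Let $\mathsf d(x,y):=1\wedge(\|x-y\|/\epsilon_0)$. Under the coupling of Lemma B.1 with $O=0$, the expectation of $\mathsf d$ never increases. If $\mathsf d(x,y)<1$, then $\mathbb E\,\mathsf d(X_1,X_1')\le\theta_1\mathsf d(x,y)$.

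Let $V(x,y):=\|x\|+\|y\|$ and $K_0:=2(c_2+\mathbb E\|\xi\|)/(1-c_1)$. Every coupling satisfies $\mathbb EV(X_n,X_n')\le c_1V(x,y)+K_0$ for $n\ge1$. Fix $r>K_0/(1-c_1)$, and take $n_0,p_0$ from Lemma B.2 with $\epsilon=\epsilon_0/2$.

Couple a block of $n_0$ steps by Lemma B.1 if $\mathsf d(x,y)<1$, and independently otherwise. For $\lambda>0$, put $\tilde{\mathsf d}:=\sqrt{\mathsf d\,(1+\lambda V)}$. Apply the Cauchy–Schwarz inequality separately in the cases $\{\mathsf d<1\}$, $\{\mathsf d=1,V\le r\}$ and $\{\mathsf d=1,V>r\}$. This gives
$$
\big(\mathbb E\,\tilde{\mathsf d}(X_{n_0},X'_{n_0})\big)^2\le\tilde{\mathsf d}(x,y)^2\max\Big\{\theta_1(1+\lambda K_0),\ \Big(1-\frac{p_0}2\Big)(1+\lambda K_0),\ \frac{1+\lambda(c_1r+K_0)}{1+\lambda r}\Big\}.
$$
The maximum is less than one for small $\lambda$. Iterate over blocks, and use Lemma B.1 for any remaining steps. Since $1\wedge\|x-y\|\le\mathsf d\le\tilde{\mathsf d}$, we obtain (B.1).

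The Kantorovich distance for the metric $1\wedge\|x-y\|$ is complete. Integrating (B.1) in $y$ against the law of $X_1$ shows that the laws of $X_n$ form a Cauchy sequence. By (B.1), the limit $\pi$ does not depend on $x$. It is invariant because $\Psi_0$ is continuous, and convergence from every starting point gives uniqueness. Fatou's lemma gives the moment bound. ∎

*Proof of Theorem 3.2.* Put $\mathsf T_n(x,y):=\|\mathcal L^n_x-\mathcal L^n_y\|_{\mathrm{TV}}$. Fix $\theta\in(\vartheta,1)$ and use the coupling of Lemma B.1 at every step. If the first $i$ steps succeed, the distance is at most $\theta^i\|x-y\|$. The next step then fails with probability at most $\Lambda(O,\theta)\theta^i\|x-y\|$. If no step fails, the observations agree at all times $t\ge1$. Hence
$$
\mathsf T_1(x,y)\le\frac{\Lambda(O,\theta)}{1-\theta}\|x-y\|. \tag{B.2}
$$
By the Markov property, $\mathsf T_{n+j}(x,y)\le\mathbb E\,\mathsf T_j(X_n,X_n')$ for every coupling. Suppose that $\mathsf T_j(x,y)\le C'\|x-y\|$ for all $x,y$, where $C'\ge1$. Since $\mathsf T_j\le1$, Lemma B.3 gives
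$$
\mathsf T_{n+j}(x,y)\le CC'\rho^n(1+\|x\|+\|y\|). \tag{B.3}
$$
By (B.2), this applies with $j=1$. Integrating in $y$ against $\pi$ gives the first bound of the theorem, and integrating in $x$ gives the second. The number $\rho$ comes from Lemma B.3 and does not depend on $O$. ∎

*Proof of Theorem 3.3.* We insert a phase in which the distance decreases doubly exponentially. By Lemma B.1, $\Lambda(0,\theta)\le C\theta^{-B_0}$, with $B_0=B$ in general and $B_0=b$ for Gaussian $\eta$. Put $\omega:=1+1/B_0$ and $\epsilon:=\|x-y\|>0$. For $i\ge0$, define
$$
\epsilon_i:=\epsilon\exp(1-i-\omega^i),\qquad\theta_i:=\frac{\epsilon_{i+1}}{\epsilon_i}=\exp(-1-\omega^i/B_0).
$$
Thus $\epsilon_0=\epsilon$. From time $i$ to time $i+1$, use Lemma B.1 with $O=0$ and $\theta=\theta_i$. If $\|X_i-X_i'\|\le\epsilon_i$, then $\|X_{i+1}-X_{i+1}'\|\le\epsilon_{i+1}$ except with conditional probability at most
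$$
C\theta_i^{-B_0}\epsilon_i=Ce^{B_0+1}e^{-i}\epsilon .
$$
These probabilities sum to at most $C\epsilon$. After $j$ steps, apply (B.2) with $\theta=1/2$. This gives
$$
\mathsf T_{j+1}(x,y)\le C\epsilon+2\Lambda(O,1/2)\,\epsilon_j\le C\epsilon\big(1+\kappa(O)^Be^{-\omega^j}\big).
$$
Let $j\ge0$ be the least integer with $\omega^j\ge B\log\kappa(O)$. Then
$$
\mathsf T_{j+1}(x,y)\le C\|x-y\|,\qquad j\le\frac{\log\log\kappa(O)}{\log\omega}+C,
$$
with constants that do not depend on $O$. By (B.3), $\beta_O(n)\le C\rho^{\,n-j-1}$ for $n\ge j+1$. The same bound is trivial for $n\le j$. The theorem follows with $c_*=1/\log\omega$. ∎

## Appendix C. Proof of Theorem 3.4

In both constructions, $\Psi_0$ is a linear contraction and the noise is centered, nondegenerate and log-concave. Assumptions 1–4 then follow from Examples 1 and 2. Also, $\kappa(O_m)=m+3+\max_{j\le m}\lambda_j^{-1/2}\asymp m$. We work with the stationary solution.

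*Proof of part 1.* Let $\eta$ be Gaussian with $\lambda_j=j^{-2}$. Put $\omega:=1/(1-2\gamma)$, $j_0:=1$ and $j_{k+1}:=\lceil(4j_k)^\omega\rceil$. Define $m_0e_{j_k}:=\frac12e_{j_{k+1}}$, and let $m_0$ vanish on the other basis vectors. The variables $Z_k:=j_k\langle X_k,e_{j_k}\rangle$ satisfy
$$
Z_{k+1}=b_kZ_k+G_{k+1},\qquad b_k:=\frac{j_{k+1}^{1-2\gamma}}{2j_k}\ge2,
$$
where $Z_0,G_1,G_2,\dots$ are independent standard normal variables. Hence $Z_n/(b_0\cdots b_{n-1})$ equals $Z_0$ plus an independent centered normal variable of variance at most $1/3$. The correlation of $Z_0$ and $Z_n$ is therefore at least $\sqrt3/2$, and
$$
\mathbb P(Z_0>0,Z_n>0)-\frac14\ge\frac1{2\pi}\arcsin\frac{\sqrt3}2=\frac16 .
$$
It follows that $\alpha_{O_m}(n)\ge1/6$ whenever $m\ge j_n$. Since $\log j_{k+1}\le\omega\log j_k+\omega\log8$, we have $\log j_n\le C\omega^n$. This proves part 1. ∎

*Proof of part 2.* The noise encodes one variable in the endpoints of infinitely many uniform variables. The same device is used in arXiv:2612.16454 to construct a log-concave measure that is singular to its translates.

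**Step 1 (The model).** Let $V_k$, $k\ge1$, have density proportional to $e^{-v^2}$ on $[-1,1]$. Let $U_{k,i}$, $k,i\ge1$, be uniform on $[-1,1]$. All these variables are independent. With $\delta_i:=i^{-2/3}/4$, put
$$
W_{k,0}:=V_k,\qquad W_{k,i}:=(1+\delta_iV_k)U_{k,i}\quad(i\ge1).
$$
The density of $(W_{k,0},\dots,W_{k,n})$ is proportional to $\exp\{-v^2-\sum_{i\le n}\log(1+\delta_iv)\}$ on the convex set $\{|v|\le1,\ |w_i|\le1+\delta_iv\}$. The second derivative of the exponent is at most $-2+\frac{16}9\sum_i\delta_i^2<0$, so this density is log-concave. The $W_{k,i}$ are centered, uncorrelated and bounded by $5/4$. Their variances lie in $[v_0,1]$ for some $v_0>0$.

Enumerate the pairs $(k,i)$, with $k\ge1$ and $i\ge0$, in order of increasing $k+i$. The position $J(k,i)$ of a pair satisfies $J(k,i)\le(k+i)^2$. Define
$$
\eta:=\sum_{k,i}\frac{W_{k,i}}{J(k,i)}\,e_{J(k,i)},\qquad m_0e_k:=\tfrac12e_{J(k,0)} .
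$$
Then $\eta$ is bounded and log-concave, and $Q$ is diagonal with $v_0j^{-2}\le\lambda_j\le j^{-2}$.

**Step 2 (Exact recovery).** Let $V_k$ and $W_{k,i}$ now denote the variables that make up $\xi_t$. For $i\ge1$ and $J:=J(k,0)$, the recursion gives
$$
W_{k,i}=J(k,i)\langle X_{t+1},e_{J(k,i)}\rangle,\qquad\langle X_t,e_k\rangle=2\lambda_J^{-\gamma}\Big(\langle X_{t+1},e_J\rangle-\frac{V_k}J\Big). \tag{C.1}
$$
For an integer $M\ge1$, put $\widehat V_k^M:=\max_{1\le i\le M}(|W_{k,i}|-1)/\delta_i$. Then $\widehat V^M_k\le V_k$. Given $V_k$, the terms of this maximum are independent. Each is at least $V_k-M^{-1/6}$ with probability $\delta_iM^{-1/6}/(1+\delta_iV_k)\ge M^{-5/6}/5$. Hence
$$
\mathbb P\big(\widehat V_k^M<V_k-M^{-1/6}\big)\le\exp(-M^{1/6}/5). \tag{C.2}
$$
In particular, $\widehat V_k^M\to V_k$ almost surely. By (C.1), $X_t$ is almost surely a measurable function of $X_{t+1}$.

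**Step 3 (Recovery from finitely many coefficients).** Let $q:=6\lceil4\gamma+3\rceil$. For an integer $l\ge2$, put $M:=l^q$ and $l':=4M^2$. Suppose that the first $l'$ coefficients of $X_{t+1}$ are known up to an error $(l')^{-2}$.

For $k\le l$ and $i\le M$, we have $J(k,i)\le l'$. By (C.1), the $W_{k,i}$ with $1\le i\le M$ are known up to $1/l'$. Hence $\widehat V_k^M$ is known up to $1/(l'\delta_M)\le M^{-1/6}$. By (C.2), all of $V_1,\dots,V_l$ are known up to $2M^{-1/6}$, outside an event of probability at most $l\exp(-l^3/5)$. Since $\lambda_{J(k,0)}\ge v_0l^{-4}$, (C.1) then determines the first $l$ coefficients of $X_t$ up to
$$
2v_0^{-\gamma}l^{4\gamma}\cdot3M^{-1/6}\le6v_0^{-\gamma}l^{-3}\le l^{-2},
$$
provided that $l\ge6v_0^{-\gamma}$.

Take a large integer $l_0$, and put $l_{i+1}:=4l_i^{2q}$. Apply the preceding argument $n$ times, going backwards from time $n$. We obtain a function $\widehat Z$ of $O_{l_n}X_n$ such that $Z:=\langle X_0,e_1\rangle$ satisfies
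$$
\mathbb P\big(|\widehat Z-Z|>l_0^{-2}\big)\le\sum_{i\ge0}l_i\exp(-l_i^3/5).
$$
The variable $Z$ has a bounded density, because it is the sum of a copy of $V_1$ and an independent variable. Let $A$ and $A'$ be the events that $Z$ and $\widehat Z$, respectively, exceed a median of $Z$. For $l_0$ large enough, $\mathbb P(A\triangle A')\le1/6$ for every $n$. Consequently,
$$
\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')=\frac14-\frac12\mathbb P(A\triangle A')\ge\frac16 .
$$
Thus $\alpha_{O_m}(n)\ge1/6$ whenever $m\ge l_n$, and $(X_t)$ is not strongly mixing. Finally, $\log l_n\le C(2q)^n$, so the claim holds with $c=1/\log(2q)$. ∎

## Appendix D. Proofs of the results in Section 4

*Proof of Corollary 4.1.* Full support gives nondegeneracy and Assumption 3(a). Integrating the two conditions on $\psi_0$ gives Assumption 2 with $\vartheta=0$ and $\mathcal K=\{z:\|z\|_{C^\chi}\le L\}$. This set is compact in $C(D)$.

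Multilinear interpolation on a regular grid gives $a_N\le CN^{-\chi/d}$. Extend $z\in\mathcal K$ to $\mathbb R^d$ by composing it with the nearest point projection onto $D$, and mollify at scale $t\le1$. The resulting $g$ satisfies $\|z-g\|\le Ct^\chi$ and $\|g\|_{C^r}\le Ct^{-r}$. Hence $\Gamma(\theta)\le C\theta^{-r/\chi}$, and Assumption 4 holds.

There are at most $C\Delta^{-d}$ observation points. Any values bounded by one can be interpolated at these points by smooth bumps with disjoint supports, with $C^r$ norm at most $C\Delta^{-r}$. Thus $\kappa(O)\le C\Delta^{-\max(d,r)}$, and Theorem 3.3 applies. ∎

*Proof of Theorem 4.2.* We use the standard reduction to independent variables. Put
$$
Z_t(f):=|Y_{t+1}-f(Y_t)|^2-|Y_{t+1}-f_*(Y_t)|^2,
$$
so that $\mathbb EZ_t(f)=\mathcal R(f)$. Since $|f_*|\le F+K$,
$$
|Z_t(f)|\le|f(Y_t)-f_*(Y_t)|\,W_t,\qquad W_t:=4F+K+2\|\xi_t\|,
$$
and $W_t$ is independent of $Y_t$. Use $e^{-u}\le1-u+\frac12u^2e^{|u|}$. For some $\lambda>0$ depending only on $F$ and $K$, we obtain
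$$
\mathbb Ee^{-\lambda Z_t(f)}\le1-\lambda\mathcal R(f)+\frac{\lambda^2}2\mathcal R(f)\,\mathbb E\big[W_t^2e^{\lambda(2F+K)W_t}\big]\le e^{-\lambda\mathcal R(f)/2}. \tag{D.1}
$$

By Theorem 3.3, there is an integer $q$ with $2\le q\le C(\log T+\log\log\kappa(O))$ and $\beta_O(q-1)\le T^{-2}$. Split $\{1,\dots,T\}$ into residue classes modulo $q$. Within each class, the coupling lemma of Berbee (1979) provides independent copies of the pairs $(Y_t,Y_{t+1})$. Each copy differs from its original with probability at most $\beta_O(q-1)$.

Let $\mathcal F_\delta$ be the net, and let $Z_t^*$ be computed from the copies. By (D.1) and Jensen's inequality, each class satisfies
$$
\mathbb E\max_{f\in\mathcal F_\delta}\sum_t\Big(\frac{\mathcal R(f)}2-Z_t^*(f)\Big)\le\frac{\log\mathcal N}\lambda .
$$
We have $\sup_f|Z_t(f)|\le C(1+|Y_{t+1}|)$, which is bounded in $L^2$. By the Cauchy–Schwarz inequality, replacing $Z_t^*$ by $Z_t$ costs at most $C/T$ for each $t$. Also, $|Z_t(f)-Z_t(f')|\le2\delta(|Y_{t+1}|+F)$ whenever $\sup|f-f'|\le\delta$. Summing over the classes, we get
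$$
\mathbb E\Big[\frac{\mathcal R(\hat f)}2-\frac1T\sum_{t=1}^TZ_t(\hat f)\Big]\le\frac{q\log\mathcal N}{\lambda T}+\frac CT+C\delta .
$$
For each fixed $f\in\mathcal F$, we have $T^{-1}\sum_tZ_t(\hat f)\le T^{-1}\sum_tZ_t(f)+\varepsilon$. The right side has mean $\mathcal R(f)+\varepsilon$. Taking the infimum over $f$ completes the proof. ∎
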